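# Learning-rate-free Momentum SGD on Convex Functions: Definability Raises the Critical Constant from 1 to 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning-rate-free momentum method (LFM) of Hu, Xiao, Liu and Toh has a scaling parameter $\rho$ and a momentum parameter $\beta$, and its convergence theory assumes bounded iterates. We remove this assumption for convex Lipschitz objectives, which need not be coercive. A run is said to fail if both its subgradient norms and its optimality gaps stay bounded away from zero. We show that failure is governed by $\kappa=\rho^2(1+\beta)/(1-\beta)$. In every dimension $n\ge2$, LFM fails on some convex function if and only if $\kappa>1$. It fails on some convex function definable in an o-minimal structure if and only if $\kappa\ge4$. The guarantee for $\kappa<4$ covers finite sums under arbitrary reshuffling. The recommended setting $(\rho,\beta)=(1,0.9)$ fails on an explicit semialgebraic function of two variables.

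## 1 Introduction

We study the finite-sum problem
$$
\min_{x\in\mathbb R^n}\ f(x):=\frac1N\sum_{i=1}^N f_i(x),
$$
where each $f_i$ is convex, Lipschitz continuous and bounded below. The sublevel sets of $f$ may be unbounded, as in feasibility problems and in classification with separable data.

The Distance over Gradients method (DoG) of Ivgi, Hinder and Carmon [2] obtains its learning rate by dividing the distance from the initial point by the root of the accumulated squared gradients. Hu, Xiao, Liu and Toh [1] add heavy-ball momentum and accumulate the momentum terms instead:
$$
\begin{aligned}
&g_k\in\partial f_{i_k}(x_k),\qquad m_{k+1}=\beta m_k+(1-\beta)g_k,\qquad x_{k+1}=x_k-\eta_km_{k+1},\\
&\eta_k=\frac{\rho r_k}{\sqrt{G_k}},\qquad r_k=\max\Big\{r_\epsilon,\max_{i\le k}\|x_i-x_0\|\Big\},\qquad G_k=\varepsilon_0+\sum_{i=1}^k\|m_i\|^2 .
\end{aligned}\tag{LFM}
$$
Here $\rho,\varepsilon_0>0$ and $\beta\in[0,1)$. The initial radius $r_\epsilon>0$ is taken from [2] and is needed for the method to leave $x_0$.

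For all $\rho$ and $\beta$, it is proved in [1] that the cluster points of a bounded run are stationary. Boundedness is obtained there, as in [4, 5], from coercivity and sufficiently small steps. The recent analyses of definable subgradient sequences in [6, 7] also work in bounded sets.

In the convex case, the default $\rho=1$ of DoG originates in a threshold for constant learning rates due to Carmon and Hinder [3]. Stability is proved in [2] after logarithmic damping of the learning rate. Without damping, [2, Appendix C.3] gives an example in which $r_k$ grows like $\sqrt k$ for as many steps as there are dimensions. To our knowledge, the parameters for which either method can fail on one fixed convex function have not been determined.

**Motivations.** In the convergence theorem of [1], definability serves to verify a chain rule and a Sard property. Convex functions have both properties automatically. This suggests the following question. *On convex problems, which pairs $(\rho,\beta)$ are safe when boundedness is not assumed, and does definability still affect the answer?*

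**Contributions.** We show that definability changes the answer by a factor of exactly four. Because $G_k$ accumulates momentum terms, the two parameters enter only through
$$
\kappa:=\frac{\rho^2}{\theta},\qquad \theta:=\frac{1-\beta}{1+\beta}.
$$

| Objectives on $\mathbb R^n$, $n\ge2$ | A failing run exists exactly when | For $\rho=1$ |
|---|---|---|
| Convex, $N=1$ | $\kappa>1$ | $\beta>0$ |
| Finite sums of definable convex functions | $\kappa\ge4$ | $\beta\ge3/5$ |

*Table 1: Critical parameters of LFM. The setting recommended in [1] has $\kappa=19$.*

The constants can be explained informally. If $G_k\approx k$ and $\eta_k\approx r_k^a$, then $r_k^2\approx k^{1/(1-a)}$. Convexity alone limits the growth of $r_k^2$ to $k^{\kappa}$, so failure requires $\kappa(1-a)\ge1$. We prove that definability lowers this limit to $k^{a\kappa}$ in every dimension. Failure then requires $\kappa a(1-a)\ge1$, and hence $\kappa\ge4$.

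The main step compresses a long block of iterations into $1+n+n^2$ weighted points and differentiates this configuration with respect to its distance from $x_0$. Several ingredients are borrowed. Differentiation along a definable curve of counterexamples is standard in tame geometry [10, 11]. Our auxiliary sequence is a variable-step version of the usual one for the heavy-ball method [12]. Lemma 3.5(2) adapts the last-visit argument of Beretta, Cesari, Colomboni and Paudice [8]. Nondefinable convex counterexamples in the plane were constructed for other algorithms by Bolte and Pauwels [9].

**Organization.** Section 2 collects notation and facts on definable functions. Section 3 states the main theorem and proves its positive parts. Section 4 constructs the failing runs, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Basic notations

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We write $f_*=\inf f$, $\Delta h_k=h_{k+1}-h_k$, $x^{\otimes2}=xx^\top$ and $\operatorname{sym}A=(A+A^\top)/2$. The relation $p\asymp q$ means that $p/q$ lies between two positive constants. We use $0^0=1$.

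### 2.2 Definable functions of one variable

Definability refers to an arbitrary fixed o-minimal structure on the real field. Semialgebraic functions are definable in every such structure. We use three facts from [10, Chapters 3, 6 and 7].

- A definable family of nonempty sets has a definable selection.
- A definable function on a half-line $(R_0,\infty)$ is eventually $C^1$, with definable derivative.
- Such a function has a limit in $[-\infty,\infty]$ at infinity.

For a function $h$ of $R$, put $\dot h:=R\,dh/dR$.

**Lemma 2.1.** *Let $h$ be definable on a half-line, and let $R\to\infty$.*

1. *If $h$ is bounded below, then $\dot h\ge-o(1)$. If $h$ is bounded, then $\dot h\to0$.*
2. *If $0<c\le h\le CR$, then $\dot h/h$ tends to some $\alpha\in[0,1]$, and $h=R^{\alpha+o(1)}$.*

*Proof.* The function $\dot h$ is the derivative of $h$ with respect to $\log R$. It has a limit, which must also be the limit of $h/\log R$. This proves (1). Likewise, the definable function $\dot h/h$ has the same limit as $\log h/\log R$. ∎

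## 3 Convergence Analysis

### 3.1 Basic assumptions and main result

**Assumption 3.1.**

1. Each $f_i$ is convex, globally Lipschitz and bounded below.
2. For every $j\ge0$, the indices $i_{jN},\dots,i_{jN+N-1}$ form a permutation of $\{1,\dots,N\}$.

The permutations and the subgradients may be chosen adversarially.

**Definition 3.2.** A run of (LFM) *fails* if $\liminf_k\|g_k\|>0$ and $\liminf_kf(x_k)>f_*$. It is *persistent* if $\liminf_k\frac1k\sum_{i<k}\|g_i\|^2>0$.

Every failing run is persistent.

**Theorem 3.3.** *Fix $\rho,r_\epsilon,\varepsilon_0>0$ and $\beta\in[0,1)$, and consider problems satisfying Assumption 3.1.*

1. *If $\kappa<4$ and the $f_i$ are definable, then every persistent run satisfies $\eta_k\to0$ and $f(x_k)\to f_*$.*
2. *If $\kappa\le1$ and $N=1$, then every persistent run satisfies $\liminf_kf(x_k)=f_*$.*
3. *If $\kappa\ge4$ and $n\ge2$, then some run fails on a semialgebraic $f$. For $\kappa>4$, this run has $f(x_k)-f_*\asymp\sqrt k$.*
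4. *If $\kappa>1$ and $n\ge2$, then some run fails with $f(x_k)\to+\infty$.*

*In (3) and (4), we have $N=1$ and $m_0=0$. Moreover, $f$ attains its minimum and is differentiable at every iterate.*

Parts (1) and (2) do not assert convergence of function values for runs that are not persistent. Such runs produce arbitrarily small subgradients. Suppose $N=1$ and $f$ is asymptotically well behaved [13], meaning that $\operatorname{dist}(0,\partial f(y_k))\to0$ implies $f(y_k)\to f_*$. Then, under the hypotheses of (1) or (2), every run satisfies $\liminf_kf(x_k)=f_*$.

### 3.2 Estimates for persistent runs

For the rest of Section 3 we fix a persistent run and normalize $x_0=0$ and $f_i\ge0$. All indices are large, and constants may depend on the run.

The sequence $m_k$ is bounded, and $(1-\beta)\|g_k\|\le\|m_{k+1}\|+\|m_k\|$. Also $r_k\le r_{k+1}\le r_k+C\eta_k$. Hence
$$
G_k\asymp k,\qquad \eta_k\asymp r_k/\sqrt k,\qquad \eta_{k+1}/\eta_k=1+O(k^{-1/2}).\tag{3.1}
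$$
Put $b=\beta/(1-\beta)$ and define
$$
d_k=\eta_km_{k+1},\qquad \hat\eta_k=(1-\beta)\sum_{j\ge0}\beta^j\eta_{k+j},\qquad z_k=x_k-b\hat\eta_km_k .
$$
By (3.1), $\hat\eta_k=\eta_k(1+O(k^{-1/2}))$ and $\|z_k-x_k\|=O(\eta_k)$. The relation $\hat\eta_k=(1-\beta)\eta_k+\beta\hat\eta_{k+1}$ and the definition of $\eta_k$ give
$$
z_{k+1}=z_k-\hat\eta_kg_k,\qquad \theta^{-1}\|d_k\|^2=\kappa\, r_k^2\,\Delta G_k/G_k.\tag{3.2}
$$

We start with a matrix form of the energy identity.

**Lemma 3.4.** *For $K<q$ and $y\in\mathbb R^n$, with sums over $K\le k<q$,*
$$
(z_q-y)^{\otimes2}-(z_K-y)^{\otimes2}=-2\operatorname{sym}\sum\hat\eta_kg_k(x_k-y)^\top+\theta^{-1}\sum d_k^{\otimes2}+O\Big(\eta_K^2+\sum\frac{\eta_k^2}{\sqrt k}\Big),
$$
*where the error term does not depend on $y$.*

*Proof.* We have $g_k+bm_k=m_{k+1}/(1-\beta)$ and $(1-\beta)^{-2}=\theta^{-1}+b^2$. Expanding the first equation of (3.2) therefore gives
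$$
\Delta(z_k-y)^{\otimes2}=-2\hat\eta_k\operatorname{sym}g_k(x_k-y)^\top+\hat\eta_k^2\big(\theta^{-1}m_{k+1}^{\otimes2}+b^2\Delta (m_k^{\otimes2})\big).
$$
Sum over $k$, apply summation by parts to the last term, and use (3.1). ∎

Fix an integer $\Lambda\ge2$ such that $G_{\Lambda K}\ge e^2G_K$ for all large $K$.

**Lemma 3.5.** *There is a constant $C$ such that*

1. *$C^{-1}\eta_K\le\eta_k\le C\eta_K+o(1)$, uniformly for $K\le k\le\Lambda K$;*
2. *$f(x_k)\le f_*+C\eta_k+o(1)$.*

*Proof.* In this proof, $t$ and $t'$ denote multiples of $N$. For $t\le k<t+N$, convexity gives
$$
\langle g_k,z_k-y\rangle\ge f_{i_k}(z_t)-f_{i_k}(y)-C\eta_t .
$$
Replacing $\hat\eta_k$ by $\eta_t$ in $\hat\eta_k\langle g_k,z_k-y\rangle$ costs at most $C\eta_t(r_t+\|y\|)/\sqrt t$. Summing over the epoch, we obtain for every $y$
$$
\|z_{t+N}-y\|^2\le\|z_t-y\|^2-2N\eta_t\Big[f(z_t)-f(y)-C_1\big(\eta_t+\|y\|/\sqrt t\big)\Big].\tag{3.3}
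$$
Fix $\varepsilon>0$ and $y$ with $f(y)\le f_*+\varepsilon$. The constants below do not depend on this choice.

(1) The lower bound follows from (3.1) and the monotonicity of $r_k$. For the upper bound, let $Z_t$ be the maximum of $(r_K+\|y\|+\varepsilon\sqrt K)^2$ and of $\|z_{t'}-y\|^2$ over $K\le t'\le t$. Then $r_{t+N}\le C\sqrt{Z_t}$, so (3.3) yields $Z_{t+N}\le(1+C/K)Z_t$. Consequently
$$
r_{\Lambda K}\le C(r_K+\|y\|+\varepsilon\sqrt K).
$$
Divide by $\sqrt K$ and recall that $\varepsilon$ is arbitrary.

(2) It suffices to bound $f(z_k)$ when $N$ divides $k$. Let $t'$ be the first multiple of $N$ in $[k/2,k]$. On this interval, $cr_{t'}/\sqrt k\le\eta_t\le C\eta_k$. Summing (3.3) shows that one of its brackets is at most $C(r_{t'}^2+\|y\|^2)/(r_{t'}\sqrt k)$. Since $\varepsilon$ is arbitrary, some multiple $j\in[k/2,k]$ of $N$ satisfies
$$
f(z_j)\le f_*+C\eta_k+o(1).
$$

It remains to bound $f(z_k)-f(z_j)$, which we do by last visits to levels, as in [8]. Choose $h=C\eta_k$ so that, for all $t,t'\in[k/2,k]$,
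$$
|f(z_{t+N})-f(z_t)|\le h,\qquad C_1(\eta_t+\|z_{t'}\|/\sqrt t)\le h.
$$
Suppose $f(z_k)>f(z_j)+2Ph$ for an integer $P$. For $0\le i\le P$, let $t_i$ be the last $t\in[j,k]$ with $f(z_t)\le f(z_j)+2ih$, and set $y_i=z_{t_i}$. Then $f(z_t)>f(z_j)+(2i-1)h$ for $t_i\le t\le k$, so the $t_i$ are strictly increasing.

If $i<i'$, then (3.3) shows that $\|z_t-y_i\|$ strictly decreases for $t_{i'}\le t\le k$. Hence
$$
\langle y_{i''}-y_{i'},\,y_{i'}-y_i\rangle<0\qquad(i<i'<i'').
$$
Label each pair $i<i'$ by a closed orthant containing $y_{i'}-y_i$. The label of $(i',i'')$ differs from that of every pair $(i,i')$. Thus the sets of incoming labels at $0,\dots,P$ are distinct, and $P<2^{2^n}$. This proves $f(z_k)-f(z_j)=O(\eta_k)$. ∎

### 3.3 Proof for Theorem 3.3(1)

Definability is used only in the following lemma, which concerns finite configurations of points and subgradients.

**Lemma 3.6.** *Let the $f_i$ be definable. Fix $J\in\mathbb N$, a rational $a\in[0,1]$, and $C_0,\varepsilon>0$. The following holds for all sufficiently large $R$.*

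*Let $y_0,\dots,y_J\in\mathbb R^n$ and let $S$ be positive semidefinite. For $1\le j\le J$, let $w_j\ge0$ and $p_j\in w_j\,\partial f_{i(j)}(y_j)$ for some index $i(j)$. Put $\xi_j=y_j-y_0$ and $E=\operatorname{sym}\sum_jp_j\xi_j^\top-S$. Suppose that, for all $j$ and $l$,*
$$
\|y_0\|,\ \|y_j\|,\ \Big\|\sum p_j\Big\|\le C_0R,\qquad w_j,\ |\langle p_j,\xi_l\rangle|,\ \|S\|,\ \|E\|\le C_0R^2,\qquad \|S\xi_l\|\le C_0R^{2+a}.
$$
*Then*
$$
-\Big\langle\sum_jp_j,\ y_0\Big\rangle\le a\operatorname{tr}S+n\|E\|+\varepsilon R^2.\tag{3.4}
$$

*Proof.* The values of $R$ that admit a violating configuration form a definable set. Suppose it is unbounded. Then it contains a half-line, and for large $R$ we can select violating configurations definably, with fixed indices $i(j)$. We differentiate along this selection.

By convexity, the function $R'\mapsto w_j(R)f_{i(j)}(y_j(R'))-\langle p_j(R),y_j(R')\rangle$ is minimized at $R'=R$. Hence $\langle p_j,\dot y_j\rangle=w_j\dot h_j$, where $h_j=f_{i(j)}\circ y_j\ge0$. Lemma 2.1 gives $\langle p_j,\dot y_j\rangle\ge-o(R^2)$. Applied to $y_0/R$, it also gives $\dot y_0=y_0+o(R)$. Therefore
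$$
-\Big\langle\sum_jp_j,\ y_0\Big\rangle\le\sum_j\langle p_j,\dot\xi_j\rangle+o(R^2).\tag{3.5}
$$

We next build an adapted orthonormal frame. Let $\mathcal V$ consist of the $\xi_j$ and the coordinate vectors. Given $e_1,\dots,e_{i-1}$, choose a member of $\mathcal V$ farthest from their span, breaking ties by index. Write its component orthogonal to that span as $D_ie_i$, with $\|e_i\|=1$. Then
$$
CR\ge D_1\ge\dots\ge D_n\ge n^{-1/2}.
$$
Each member of $\mathcal V$ is a combination of the vectors $D_ie_i$ with coefficients in $[-1,1]$. In particular, $\xi_j=\sum_ic_{ji}D_ie_i$ with $|c_{ji}|\le1$. Conversely, induction on $i$ shows that $D_ie_i$ is a combination of members of $\mathcal V$ with bounded coefficients. Since $\|p_j\|=O(R^2)$, the hypotheses imply
$$
\langle p_j,D_ie_i\rangle=O(R^2),\qquad \|Se_i\|=O(R^{2+a}/D_i).\tag{3.6}
$$

Put $M_{li}=\sum_j\langle p_j,e_l\rangle\langle\xi_j,e_i\rangle$. By (3.6), $M_{li}=O(R^2D_i/D_l)$, which is $O(R^2)$ for $l\le i$. The symmetric part of $M$ is the matrix of $S+E$ in our frame. Thus every entry of $M$ is $O(R^2)$.

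By Lemma 2.1, $\dot c_{ji}\to0$, $\dot e_i\to0$ and $\dot D_i/D_i\to\alpha_i\in[0,1]$. It follows that
$$
\begin{aligned}
\sum_j\langle p_j,\dot\xi_j\rangle&=\sum_{j,i}\dot c_{ji}\langle p_j,D_ie_i\rangle+\sum_i\frac{\dot D_i}{D_i}M_{ii}+\sum_{l,i}M_{li}\langle\dot e_i,e_l\rangle\\
&\le\sum_i\alpha_i\langle Se_i,e_i\rangle+n\|E\|+o(R^2).
\end{aligned}
$$
If $\alpha_i>a$, then $D_i/R^a\to\infty$, and (3.6) gives $\langle Se_i,e_i\rangle=o(R^2)$. The other indices contribute at most $a\operatorname{tr}S$. Together with (3.5), this shows that the selected configurations satisfy (3.4) for large $R$, a contradiction. ∎

We now apply the lemma to a block of iterations.

**Proposition 3.7.** *Let the $f_i$ be definable and fix $c>0$. As $K\to\infty$ through indices with $\eta_K\ge c$,*
$$
\log\frac{r_{\Lambda K}}{r_K}\le\frac{\kappa a_K}{2}\log\frac{G_{\Lambda K}}{G_K}+o(1),\qquad a_K:=\frac{(\log\eta_K)^+}{\log r_K}.
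$$

*Proof.* Write $R=r_K$ and $\eta=\eta_K$, and let constants depend on $c$. Since $R\asymp\eta\sqrt K$, we have $R\to\infty$ and $a_K\in[0,1]$. The ratio $G_{\Lambda K}/G_K$ is bounded. By rounding $a_K$ up to a fine finite grid, it suffices to prove the bound with a fixed rational $a\in[0,1]$ in place of $a_K$, assuming $\eta\le R^a$.

By Lemma 3.5, on $[K,\Lambda K]$ we have $\eta_k\asymp\eta$, $r_k\asymp R$, and $f(x_k),f(z_k)=O(\eta)$. Fix $q\in(K,\Lambda K]$, let sums run over $K\le k<q$, and set
$$
y_0=\tfrac12(z_K+z_q),\qquad S=\frac1{2\theta}\sum d_k^{\otimes2}=O(R^2).
$$
The left side of Lemma 3.4 vanishes for $y=y_0$. Hence
$$
\sum\hat\eta_k=O(R^2/\eta),\qquad \sum\hat\eta_kg_k=z_K-z_q,\qquad \operatorname{sym}\sum\hat\eta_kg_k(x_k-y_0)^\top=S+o(R^2).\tag{3.7}
$$
Apply Carathéodory's theorem for cones to the vectors $(1,g_k,g_kx_k^\top)$. It gives weights $w_k\ge0$, at most $J=1+n+n^2$ of them nonzero, that reproduce the three sums in (3.7). We apply Lemma 3.6 to the corresponding points $x_k$ and vectors $w_kg_k$, padded with zero weights if necessary. Two of its hypotheses remain to be checked.

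First, let $y$ be $y_0$ or an iterate of the block. Convexity gives $\langle g_k,x_k-y\rangle\ge-Nf(y)\ge-C\eta$. Therefore (3.7) implies
$$
\sum w_k|\langle g_k,x_k-y\rangle|\le\sum w_k\langle g_k,x_k-y\rangle+2C\eta\sum w_k=O(R^2).
$$
Comparing two such points $y$, we get $\sum w_k|\langle g_k,\xi\rangle|=O(R^2)$ for each $\xi=x_l-y_0$ with $K\le l<q$.

Second, the same estimate holds with the weights $\hat\eta_k$. The momentum recursion then gives
$$
\sum|\langle d_k,\xi\rangle|\le C\eta\Big(b\|m_K\|\|\xi\|+\sum|\langle g_k,\xi\rangle|\Big)=O(R^2).
$$
Since $\|d_k\|=O(\eta)$, we conclude that $\|S\xi\|=O(R^{2+a})$.

Lemma 3.6 now yields $\|z_q\|^2-\|z_K\|^2\le2a\operatorname{tr}S+o(R^2)$, uniformly in $q$. Using (3.2) and taking running maxima,
$$
r_q^2\le(1+o(1))r_K^2+a\kappa\sum_{K\le k<q}r_k^2\,\Delta G_k/G_k .
$$
The discrete Gronwall inequality finishes the proof, since $\sum\Delta G_k/G_k=\log(G_q/G_K)+O(1/K)$. ∎

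**Proof for Theorem 3.3(1).** Put $Y_j=\log\eta_{\Lambda^j}$ and $t_j=\log(\sqrt{G_{\Lambda^j}}/\rho)$. Then $\log r_{\Lambda^j}=Y_j+t_j$ and $1\le\Delta t_j\le C$. Fix a small $c>0$. Whenever $Y_j\ge\log c$ and $j$ is large,
$$
a_{\Lambda^j}=\frac{Y_j^+}{Y_j^++t_j}\le\frac14\Big(1+\frac{Y_j^+}{t_j}\Big).
$$
With $\omega=(4-\kappa)/8>0$, Proposition 3.7 gives for these $j$
$$
\Delta Y_j\le\big(Y_j^+/t_j-\omega\big)\Delta t_j.\tag{3.8}
$$
If $Y_j\ge0$, this reads $\Delta(Y_j/t_j)\le-\omega\Delta t_j/t_{j+1}$. The series $\sum\Delta t_j/t_{j+1}$ diverges, so $Y_j<0$ infinitely often.

If $\log c\le Y_j<0$, then (3.8) gives $Y_{j+1}\le Y_j-\omega$. If $Y_j<\log c$, then Lemma 3.5(1) gives $Y_{j+1}\le\log(C_2c)$ for large $j$, with $C_2\ge1$ independent of $c$. Thus $\limsup_j\eta_{\Lambda^j}\le C_2c$ whenever $C_2c<1$.

Letting $c\downarrow0$ and using both parts of Lemma 3.5, we obtain $\eta_k\to0$ and $f(x_k)\to f_*$. ∎

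### 3.4 Proof for Theorem 3.3(2)

Suppose $\liminf_kf(x_k)>f_*$. By Lemma 3.5(2), $\eta_k$ is bounded away from zero. There are also $y$ and $\varepsilon>0$ such that $\langle g_k,x_k-y\rangle\ge\varepsilon$ for large $k$.

Take traces in Lemma 3.4. Since $\kappa\le1$ and $\|y\|=O(r_K/\sqrt K)$, we obtain for $K\le q\le\Lambda K$
$$
r_q^2\le(1+O(K^{-1/2}))r_K^2+\sum_{K\le k<q}r_k^2\,\Delta G_k/G_k .
$$
Gronwall's inequality gives $\eta_q\le(1+O(K^{-1/2}))\eta_K$. Chaining over the indices $\Lambda^jK$ extends this to all $q\ge K$. Hence $\eta_k$ tends to a limit $\eta_\infty\in(0,\infty)$, and $r_q^2\asymp q$.

Now use Lemma 3.4 with $K$ fixed and $q\to\infty$:
$$
\|x_q\|^2\le\theta^{-1}\eta_\infty^2G_q-2\varepsilon\eta_\infty q+o(q)=\kappa r_q^2-2\varepsilon\eta_\infty q+o(q).
$$
Thus $\|x_q\|<r_q$ for all large $q$, so $r_q$ is eventually constant. This contradicts $r_q^2\asymp q$. ∎

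## 4 Sharpness of the Thresholds

It suffices to work in the plane, since further coordinates can be ignored by $f$. We write $x=(u,v)$, denote components by superscripts, and take $N=1$ and $m_0=0$.

We may also choose $r_\epsilon$ and $\varepsilon_0$ freely. Indeed, for $c_1,c_2>0$, replacing $(f,x_0,r_\epsilon,\varepsilon_0)$ by $(c_1c_2f(\cdot/c_1),\,c_1x_0,\,c_1r_\epsilon,\,c_2^2\varepsilon_0)$ multiplies all iterates by $c_1$.

### 4.1 Proof for Theorem 3.3(3)

Let $\varphi(u)=\sqrt u$ for $u\ge1$ and $\varphi(u)=(1+u)/2$ for $u<1$. The function
$$
f(u,v)=\max\big\{|v|-\varphi(u),\ \ 1+v/2-\varphi(u),\ \ -M\big\}
$$
is convex, Lipschitz and semialgebraic, and it attains its minimum $-M$. For a large $T$, take $x_0=(T,0)$, $r_\epsilon=T$ and $\varepsilon_0=\theta^2T$.

We run (LFM) with the prescribed vectors $g_0=(-\varphi'(u_0),\frac12)$ and $g_k=(-\varphi'(u_k),(-1)^k)$ for $k\ge1$. At the end we choose $M$ and verify that these are the gradients of $f$. With $s_k=\theta\eta_k$, solving the momentum recursion gives
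$$
\Delta u_k=\eta_k(1-\beta)\sum_{j\le k}\beta^{k-j}\varphi'(u_j),\qquad \Delta v_k=-s_k\Big[(-1)^k-\frac{1-\beta}2\beta^k\Big].\tag{4.1}
$$
Write $t=T+k$, so that $G_k\asymp t$.

**Step 1: the oscillation stays centered.** Constants in this step do not depend on $T$. Define
$$
\bar s_k=\theta\rho\max\Big\{\frac T{\sqrt{G_k}},\ \frac{u_k-T}{\sqrt{G_k-\theta^2\rho^2/4}}\Big\},\qquad R_k=\sqrt{(u_k-T)^2+\bar s_k^2/4}.
$$
Then $\bar s_k=\theta\rho\max\{T,R_k\}/\sqrt{G_k}$. We show by induction that
$$
c_k:=v_k-(-1)^k\bar s_k/2+\beta^ks_0/2
$$
satisfies $|c_k|\le1$. We have $c_0=0$. The estimates below hold for all $k$ up to the current index.

The induction hypothesis gives $|v_k|=O(u_k/\sqrt T)$, so $r_k\asymp u_k$ and $u_{k+1}/u_k=1+O(T^{-1/2})$. By (4.1), $\Delta u_k\asymp\sqrt{u_k/t}$. Consequently
$$
u_k\asymp t,\qquad \Delta u_k\asymp1,\qquad \bar s_k\asymp\sqrt t,\qquad \Delta\bar s_k=O(t^{-1/2}).
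$$
With $\delta_k=1/t+\beta^k$, it follows that
$$
\Delta u_k=\frac{\eta_k}{2\sqrt{u_k}}(1+O(\delta_k)),\qquad \Delta G_k=\theta^2+O(\delta_k).\tag{4.2}
$$

While $u_k<3T/2$, we have $r_k=T$ and $s_k=\bar s_k$. Afterwards $k\asymp t$, and
$$
\|x_k-x_0\|=R_k+(-1)^k\frac{\bar s_kc_k}{2R_k}+O(1/t).
$$
In this range $\Delta R_k\asymp1$, so these distances increase and $r_k=\max\{T,\|x_k-x_0\|\}$. The map $\max\{T,\cdot\}$ is nondecreasing and 1-Lipschitz. Thus, in both ranges,
$$
s_k=\bar s_k+(-1)^k\chi_kc_k+O(t^{-3/2}),\qquad 0\le\chi_k\le C/t.\tag{4.3}
$$

In particular, $\eta_k/\eta_{k-1}=1+O(1/t)$. By (4.2), the second differences of $u$ and $G$ at $k$ are $O(\delta_{k-1})$. The ratio of the second entry to the first in the maximum defining $\bar s_k$ is increasing, so the active entry changes at most once. Therefore
$$
\Delta\bar s_k-\Delta\bar s_{k-1}=O(t^{-1/2}\delta_{k-1}),
$$
except for at most two indices, where the bound is $O(T^{-1/2})$.

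Equations (4.1) and (4.3) give
$$
c_{k+1}=(1-\chi_k)c_k+\tfrac12(-1)^k\Delta\bar s_k+O(t^{-3/2}+k\beta^kT^{-1/2}).
$$
Hence $c_k'=c_k+\frac14(-1)^k\Delta\bar s_{k-1}$ satisfies $c_1'=O(T^{-1/2})$ and
$$
|c'_{k+1}|\le|c_k'|+\tfrac14|\Delta\bar s_k-\Delta\bar s_{k-1}|+O(t^{-3/2}+k\beta^kT^{-1/2}).
$$
Summing yields $c_{k+1}=O(T^{-1/2})$, which closes the induction for large $T$.

For $k\le\sqrt T$ we have $\bar s_k=s_0+O(1)$, where $s_0=\rho\sqrt T$. For $k>\sqrt T$, the term $\beta^ks_0$ is negligible. Thus, for large $T$,
$$
(-1)^kv_k>2\qquad(k\ge1).\tag{4.4}
$$

**Step 2: the function values.** Fix such a $T$ and let $k\to\infty$. Then $G_k=\theta^2k+O(\log k)$ and $r_k=u_k+O(1)$. By (4.2),
$$
\Delta\sqrt{u_k}=\frac{\rho}{4\theta\sqrt k}\Big(1+O\Big(\frac{\log k}k\Big)\Big),\qquad\text{so}\qquad \sqrt{u_k}=\frac\rho{2\theta}\sqrt k+O(1).
$$
It follows that
$$
|v_k|-\varphi(u_k)=\frac{\rho u_k}{2\sqrt k}-\sqrt{u_k}+O(1)=\Big(\frac\kappa4-1\Big)\sqrt{u_k}+O(1).
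$$
For $\kappa\ge4$ this sequence is bounded below. Choose $M$ so that all its terms exceed $1-M$. By (4.4), $f$ is then differentiable at each $x_k$ with gradient $g_k$. We have $\|g_k\|\ge\frac12$ and $f(x_k)\ge f_*+1$, and the last display gives the stated growth for $\kappa>4$. ∎

### 4.2 Proof for Theorem 3.3(4)

We construct a run that bounces between two widening walls, coasts towards the axis, and resumes between narrower walls. This cycle repeats forever. We then interpolate the run by a convex function.

**Step 1: the construction.** Since $\kappa>1$, there is a small $a>0$ such that $\lambda_*:=1/(\kappa(1-a))$ lies in $(a,1)$. For $\sigma\in(\lambda_*,1)$, put
$$
\lambda(Y)=\sigma-(\sigma-a/2)Y,
$$
and let $Y_*>0$ solve $\lambda(Y_*)=\lambda_*$. Take $\sigma$ so close to $\lambda_*$ that
$$
\zeta:=2(1+\beta)Y_*<(1-\sqrt\beta)^2.
$$
Define $Q(s)=(s/(1-\sigma))^{1/a}$ and
$$
B=3/Y_*,\qquad \omega_0=-1,\qquad \omega_1=5BQ(B)^2,\qquad B'=(3+\beta\omega_1)/Y_* .
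$$
If $\beta>0$, continue the sequence by $\beta\omega_{i+1}=(1+\beta-\zeta)\omega_i-\omega_{i-1}$. Induction gives $\omega_{i+1}\ge\omega_i/\sqrt\beta$ for $i\ge1$, so we can fix $P\ge1$ with $\omega_P>2B'Q(B')^2$. If $\beta=0$, this inequality holds with $P=1$.

The function $F(u,v)=v^2/u^a$ is convex on $\{u>0\}$, and its Hessian is positive definite for $v\ne0$. Put
$$
w_k=v_k/u_k^a,\qquad Y_k=\theta\eta_k/u_k^a .
$$
We run (LFM) with vectors
$$
g_k=\nabla F(x_k)+\gamma_k\big(-\sigma|v_k|/u_k,\ \operatorname{sgn}v_k\big),\qquad\gamma_k\ge0.
$$
In components,
$$
g_k^u=-u_k^{a-1}(aw_k^2+\sigma\gamma_k|w_k|),\qquad g_k^v=2w_k+\gamma_k\operatorname{sgn}w_k.\tag{4.5}
$$
Take $x_0=(U,w_0U^a)$ and $r_\epsilon=\Gamma U$, and choose $\varepsilon_0$ so that $Y_0=Y_*$. The constants $w_0$, $\Gamma$ and $U$ are fixed in Step 2.

The *wall* of a cycle is the curve $|v|=Au^\sigma$ through its first point. Along it, $|w|=Au^{\sigma-a}$ increases with $u$. Each cycle has three parts.

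- *Bounces.* While $w_k<\omega_P$, choose $\gamma_k$ so that $x_{k+1}$ lies on the opposite branch of the wall.
- *Release.* At the first point with $w_k\ge\omega_P$, choose $\gamma_k$ so that $w_{k+1}=\omega_{P-1}$.
- *Coasting.* Take $\gamma_k=0$ at the next $P-1$ points. The following point starts a new cycle.

A bounce is *ordinary* if it is not the first step of its cycle.

**Step 2: the run is well defined.** We prove by induction that
$$
Y_{\min}\le Y_k\le Y_*+\tau\ \text{ for all }k,\qquad |Y_k-Y_*|\le\tau\ \text{ when }u_k\ge\Gamma'U.\tag{4.6}
$$
The induction also keeps $|w_k|$ between positive constants and $\gamma_k\ge0$ bounded. The constants are chosen in the order $\tau$, $\Gamma$, $Y_{\min}$, $\Gamma'$, $w_0=(\Gamma')^{a-\sigma}$, an integer $M$, and finally $U$. Implied constants do not depend on $M$ or $U$, and $o(1)$ refers to $U\to\infty$. The choice of $w_0$ places the first release after $u_k$ has passed $\Gamma'U$.

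Put $\epsilon_k=u_k^{2a-2}$ and $\varrho_k=\max\{\Gamma U,u_k-U\}$. Under the induction hypothesis, $\eta_k\asymp u_k^a$ and $u_{k+1}/u_k=1+o(1)$. By (4.5), $-m_{k+1}^u\asymp u_k^{a-1}$. Together with (3.2), whose second identity holds for any run, this gives
$$
\Delta\log u_k\asymp\epsilon_k,\qquad r_k=\varrho_k(1+O(\epsilon_k)),\qquad \Delta\log G_k=O(\epsilon_k).
$$
Consecutive learning rates therefore have ratio $1+O(\epsilon_k)$. With $w_{-1}:=w_0$, the second component of (LFM) becomes
$$
w_{k+1}-w_k=\beta(w_k-w_{k-1})-(1+\beta)Y_kg_k^v+O(\epsilon_k).\tag{4.7}
$$
This holds uniformly for bounded $\gamma_k\ge0$, and a bounce requires $w_{k+1}=-w_k+O(\epsilon_k)$.

During coasting, (4.7) is a perturbation of the recursion defining the $\omega_i$, read backwards. Thus the coasting values are close to $\omega_{P-1},\dots,\omega_1$, and the next cycle starts with $w_k$ close to $-1$. At the other steps, the intermediate value theorem provides $\gamma_k$, with $|g_k^v|$ close to the following values.

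| Step | Approximate value of $\lvert g_k^v\rvert$ |
|---|---|
| $k=0$ | $2w_0/((1+\beta)Y_*)$ |
| Ordinary bounce | $2\lvert w_k\rvert/Y_k$ |
| Release | $((1+2\beta)\omega_P-\omega_{P-1})/((1+\beta)Y_*)$ |
| First step of a later cycle | $(2+\beta+\beta\omega_1)/((1+\beta)Y_*)$ |

The errors are $O(\epsilon_k)$ in the first two rows. In the last two rows and during coasting, they are at most $C\tau+o(1)$, where $C$ depends only on the constants of Step 1. Since $\zeta<(1-\sqrt\beta)^2$, each listed value exceeds $2|w_k|$ by a positive margin, so $\gamma_k>0$.

We fix $\tau$ small enough that the following also hold for large $U$.

- (a) Coasting points have $\omega_1/2\le w_k<\omega_P$.
- (b) Each cycle after the first starts with $-2\le w_k\le-\frac12$ and $|g_k^v|\le B'|w_k|$. Its other wall points have $|g_k^v|\le B|w_k|$.

To propagate (4.6), consider
$$
\bar Y_k=\frac{\theta\rho\varrho_k}{u_k^a\sqrt{G_k}}=Y_k(1+O(\epsilon_k)).
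$$
Call a step *regular* if it and the preceding $M$ steps are ordinary bounces, and it does not cross $u=(\Gamma+1)U$. At a regular step, (4.5) and the second row of the table give
$$
-m_{k+1}^u=\frac{2w_k^2\lambda(Y_k)}{Y_k}\,u_k^{a-1}\big(1+O(\beta^M)+o(1)\big).
$$
Up to factors of the same form,
$$
\Delta\log u_k=\frac{2\lambda(Y_k)v_k^2}{\theta u_k^2},\qquad \Delta\log G_k=\frac{4v_k^2}{\rho^2\varrho_k^2}.
$$
Consequently
$$
\frac{\Delta\log\bar Y_k}{\Delta\log u_k}=\frac{u_k}{\varrho_k}\mathbf 1_{\{u_k\ge(\Gamma+1)U\}}-a-\frac{(u_k/\varrho_k)^2}{\kappa\lambda(\bar Y_k)}+O(\beta^M)+o(1).\tag{4.8}
$$
Each cycle has at most $M+P+2$ irregular steps, and $u$ at least doubles during a completed cycle. Hence all irregular steps together change $\log\bar Y$ and $\log u$ by $o(1)$ in total variation.

Before $u_k$ reaches $(\Gamma+1)U$, the right side of (4.8) lies in $[-C_3,-a/2]$, where $C_3$ depends only on $\kappa,a,\sigma$. Thus (4.6) persists in this range with $Y_{\min}=\frac12Y_*(\Gamma+1)^{-C_3}$.

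Afterwards, the main term of (4.8) differs by at most $C_4/\Gamma$ from
$$
\Psi(\bar Y_k):=1-a-\frac1{\kappa\lambda(\bar Y_k)},
$$
where $C_4$ also depends only on $\kappa,a,\sigma$. The function $\Psi$ is strictly decreasing and vanishes at $Y_*$. Let $\psi=\min|\Psi(Y_*\pm\tau/2)|$, and choose $\Gamma\ge1$ with $C_4/\Gamma\le\psi/4$.

For large $M$ and $U$, whenever $|\bar Y_k-Y_*|\ge\tau/2$, regular steps move $\log\bar Y_k$ towards $\log Y_*$ at rate at least $\psi/2$ per unit of $\log u$. So $\bar Y_k$ enters $[Y_*-\tau/2,Y_*+\tau/2]$ before $u_k=\Gamma'U$, for some $\Gamma'$ determined by $\Gamma$, $Y_{\min}$ and $\psi$. It then stays within $o(1)$ of this interval. This closes the induction.

Finally, $\Delta\log u_k\asymp u_k^{2a-2}$ forces $u_k\uparrow\infty$, so every cycle ends.

**Step 3: convex interpolation.** Let $\ell_k(x)=F(x_k)+\langle g_k,x-x_k\rangle$. Direct computation gives
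$$
\ell_k(0)=-(1-a)F(x_k)-(1-\sigma)\gamma_k|v_k|<0.\tag{4.9}
$$
We claim that
$$
\ell_k(x_l)<F(x_l)\qquad(l\ne k).\tag{4.10}
$$
The function $\ell_k$ is the tangent plane of $F$ at $x_k$ plus $\gamma_kW_k$, where
$$
W_k(u,v)=v\operatorname{sgn}v_k-|v_k|(1-\sigma+\sigma u/u_k).
$$
The tangent plane lies strictly below $F$ at $x_l$. We may therefore assume that $x_k$ is a wall point and $W_k(x_l)>0$.

By concavity of $u^\sigma$, we have $W_k\le0$ on the region $|v|\le Au^\sigma$ bounded by the wall through $x_k$. By (a) and (b), this region contains the cycle of $x_k$ and all later cycles. Thus $x_l$ belongs to an earlier cycle. Moreover, $v_l$ has the sign of $v_k$, and $|v_l|>(1-\sigma)|v_k|$.

Since $g_k^u<0$, (4.9) gives $\ell_k(x_l)<|g_k^v||v_l|$, while $F(x_l)=|w_l||v_l|$. It suffices to show that $|w_l|\ge|g_k^v|$.

Suppose otherwise. Let $B_k\in\{B,B'\}$ be the constant from (b), and put $Q_k=Q(B_k)$. Then
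$$
\Big(\frac{u_k}{u_l}\Big)^a=\frac{|v_k|\,|w_l|}{|v_l|\,|w_k|}<\frac{B_k}{1-\sigma},
$$
so $u_k<Q_ku_l$. The cycle of $x_k$ starts after $x_l$ with $|w|\le2$. Hence $|w_k|\le2Q_k$ and $|w_l|<2B_kQ_k$. There are two cases.

- If $x_l$ is a wall point, its cycle reaches $|w|\ge\omega_P$ before $x_k$. Then $\omega_P\le Q_k|w_l|<2B'Q(B')^2$, contrary to the choice of $P$.
- If $x_l$ is a coasting point, then $w_l>0$ and so $w_k>0$. Thus $x_k$ does not start its cycle, and $B_k=B$. By (a), $\omega_1<4BQ(B)$, contrary to the choice of $\omega_1$.

This proves (4.10).

Define $f=\max\{0,\sup_k\ell_k\}$. The $g_k$ are bounded, so by (4.9) this function is finite, convex and Lipschitz, with minimum $f(0)=0$. Since $F(x_k)=w_k^2u_k^a\to\infty$, we have $\ell_k(0)\to-\infty$, and the supremum is locally a finite maximum. By (4.10), $f$ is differentiable at $x_k$ with gradient $g_k$. Our sequence is therefore the run of (LFM) on $f$. It satisfies $f(x_k)=F(x_k)\to\infty$ and $\inf_k\|g_k\|\ge2\inf_k|w_k|>0$. ∎

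## 5 Conclusion

For convex Lipschitz objectives, the possibility of failure of LFM is decided by $\kappa=\rho^2(1+\beta)/(1-\beta)$. The critical value is $1$ in general and $4$ for definable objectives. Both values are already sharp in the plane, and the borderline cases are settled. With $\beta=0.9$, the safe range for definable objectives is exactly $\rho<2/\sqrt{19}\approx0.46$.

These are worst-case statements. The examples are scaled to the given $r_\epsilon$ and $\varepsilon_0$, and they do not conflict with the experiments in [1]. We leave open whether $\kappa<4$ also forces $\liminf_kf(x_k)=f_*$ on every definable convex objective when the run is not persistent.
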